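\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\Hp}{\mathcal H^p}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Sharp Uniform Convergence Rates for Multivariate Series Estimators Under Rough Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The usual assumption in series regression is that the design is bounded above and below, with some ratio $\kappa$. We characterize the worst-case sup norm of the least squares projection under this assumption, for an arbitrary basis, in regressions with functional coefficients. It is the square root of the smallest leverage attainable by a change of measure that keeps the $L^2$ norm of a reference projection below $(\kappa+1)/(\kappa-1)$. This gives a necessary and sufficient condition for sup-norm stability and a tensorization law. For tensor-product trigonometric and power series in any dimension $d$, with at least two coefficient functions, we obtain the exact exponent of the uniform convergence rate. The estimator loses $d\theta$ derivatives relative to Stone's optimal rate, where $\sin^d(\pi\theta)=(\kappa-1)/(\kappa+1)$. In ordinary nonparametric regression the same equation holds up to a factor between $2/\pi$ and $1$. For every $\kappa>1$, the exponent in Newey's bias bound therefore becomes sharp as $d$ grows. There is also a fixed distribution under which no choice of the number of terms attains Stone's rate.

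\bigskip\noindent\textbf{JEL Classification:} C13, C14, C32

\medskip\noindent\textbf{Keywords:} Series regression; Uniform convergence rates; Lebesgue constant; Power series; Functional coefficients; Weak dependence
\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
Y_i=Z_i'h_0(X_i)+\epsilon_i,\qquad E[\epsilon_i|X_i,Z_i]=0,
\end{equation}
where $X_i\in[-1,1]^d$ has density $f_X$, $Z_i\in\R^m$, and $h_0$ has H\"older smoothness $p$. Ordinary nonparametric regression is the case $m=1$, $Z_i=1$. The case $Z_i=(1,T_i)'$ describes a treatment whose effect varies with $X_i$. General $m$ gives the functional coefficient models of nonlinear time series analysis (Huang and Shen, 2004). We call
\[
W(x)=f_X(x)E[Z_iZ_i'|X_i=x]
\]
the \emph{design}. The standard assumption in the theory of series least squares (LS) is that the eigenvalues of $W(x)$ lie in a fixed interval $[c,\kappa c]$. No smoothness of $W$ is required. We measure the width of the interval by the \emph{contrast} $q=(\kappa-1)/(\kappa+1)\in(0,1)$.

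For $m=1$, Chen and Christensen (2015) prove under this assumption that spline and wavelet LS estimators attain the sup-norm rate $(n/\log n)^{-p/(2p+d)}$ of Stone (1982), with independent or weakly dependent data. Their variance bound applies to any basis. Their bias bound rests on \emph{sup-norm stability}: the sup norm of the LS projection, or Lebesgue constant, stays bounded as the number of terms $K$ grows. This is verified using local supports. For a general basis they bound the Lebesgue constant, as in Newey (1997), by $\zeta_K$, the largest Euclidean length of the orthonormalized basis vector. Since $\zeta_K\geq\sqrt K$, a wide gap remains. Which sieves are stable under the standard assumption? What rate do multivariate trigonometric and power series attain? We give three results.

First, for an arbitrary basis, Newey's bound becomes sharp after a change of measure. Let $P$ be the projection under the uniform design. Consider all probability measures $\omega$ for which $P$ has norm at most $1/q$ on $L^2(\omega)$, and take the one that minimizes the length of the $\omega$-orthonormalized basis vector at $x$. Theorem \ref{t-dual} shows that this minimum is the worst-case Lebesgue constant at $x$, over all $m$ and all designs of contrast $q$. The equivalence holds up to an arbitrarily small change in $q$ and constants that do not depend on the sieve. It yields a necessary and sufficient condition for stability (Corollary \ref{c-iff}).

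Second, a $d$-fold tensor product at contrast $q$ behaves like the $d$th power of the univariate sieve at the larger contrast $q^{1/d}$ (Theorem \ref{t-tensor}). A nearly uniform design in several variables can thus do as much harm as a very uneven design in one.

Third, we solve the variational problem, up to a factor $K^{o(1)}$, for trigonometric and power series. For each $m\geq2$ and each $d$, the worst-case bias is $K^{\theta_d(q)-p/d+o(1)}$, where
\begin{equation}\label{theta}
\theta_d(q)=\frac1\pi\arcsin\big(q^{1/d}\big).
\end{equation}
The estimator converges as though $h_0$ had only $p-d\theta_d(q)$ derivatives (Theorem \ref{t-rate}). For $m=1$ the same upper bound holds, and the lower bound holds with $q$ replaced by an explicit $q_1\geq2q/\pi$. For $\kappa=2$ the numbers of derivatives lost are as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
$d$&1&2&3&5&10\\ \hline
Exact value for $m\geq2$; upper bound for $m=1$&0.11&0.39&0.73&1.48&3.54\\
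Lower bound for $m=1$&0.07&0.31&0.62&1.32&3.29\\ \hline
\end{tabular}
\end{center}
This loss is not a boundary effect. We take $h_0$ periodic for trigonometric series, and we measure the error of power series on an interior cube.

Two limitations should be stated. For $m=1$ we bracket the exponent but do not determine it. For an arbitrary basis, our upper bounds hold for every $m$, but the matching lower bounds concern the supremum over $m$.

The closest earlier work on (\ref{theta}) treats $d=m=1$, where the question is a form of Steklov's problem on the growth of orthogonal polynomials (Rakhmanov, 1979; Aptekarev, Denisov and Tulyakov, 2016). For weights on the circle with ratio $\kappa$, Denisov (2018) shows that the growth exponent has order $\kappa-1$ as $\kappa\to1$, and lies between $1/2-C\kappa^{-1/4}$ and $1/2-c\kappa^{-1}$ for large $\kappa$. His upper bounds, due to Nazarov, use a contraction argument that goes back to Bernstein. We use the same contraction in a weighted $L^2$ space, which allows both a converse and tensorization. The converse adapts the duality between weighted and vector-valued inequalities (Rubio de Francia, 1982). The constant in (\ref{theta}) comes from the Helson and Szeg\H{o} (1960) bound on one side and from Hilbert's matrix on the other. We know of no earlier determination of a worst-case exponent for $d\geq2$.

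Section \ref{s-rate} states the convergence rates. Section \ref{s-gen} treats arbitrary sieves, and Section \ref{s-exp} treats trigonometric and power series. Section \ref{s-proof} contains the proofs.

\paragraph{Notation:} $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. For a vector-valued function, $\|h\|_\infty=\sup_x|h(x)|$ and $\|h\|_\D=\sup_{x\in\D}|h(x)|$. Scalar operators act on vector-valued functions coordinatewise. $\Hp$ is the set of $h$ such that $e'h$ lies in the unit H\"older ball of smoothness $p$ for every unit vector $e$. The relations $\lesssim$ and $\asymp$ hide constants independent of $n$ and $K$. A quantity is $O(N^{-\infty})$ if it is $O(N^{-A})$ for every $A$. We write $\one$ for a vector of ones and ``wpa1'' for ``with probability approaching one''.

\section{Uniform Convergence Rates}\label{s-rate}

\subsection{Estimator and basic assumptions}

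Let $\mu$ be the uniform distribution on $\X=[-1,1]^d$ and let $B_K$ be a $K$-dimensional space of functions on $\X$. The series LS estimator $\widehat h_K$ is any minimizer of $\sum_{i\leq n}(Y_i-Z_i'h(X_i))^2$ over $h\in B_K^m$. In this section and in Section \ref{s-exp}, the sieve and the set $\D$ on which the error is measured are one of the following.
\begin{itemize}
\item[(T)] Trigonometric polynomials of period $2$ and degree at most $N$ in each variable. Here $\D=\X$, functions in $\Hp$ are periodic, and $a=1/2$.
\item[(P)] Algebraic polynomials of degree at most $N$ in each variable. Here $\D=[-1/2,1/2]^d$ and $a=1$.
\end{itemize}
In both cases $K\asymp N^d$, and $B_K^m$ approximates $\Hp$ uniformly on $\X$ with error $O(K^{-p/d})$. A $\mu$-orthonormal basis vector $b^K$ satisfies $\sup_\X|b^K|\lesssim K^a$, and $|b^K|\asymp\sqrt K$ on $\D$. These facts are classical (DeVore and Lorentz, 1993; Szeg\H{o}, 1975).

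Let $\W_m(q)$ be the set of Borel functions $W$ whose values are symmetric $m\times m$ matrices with $\|W(x)-I\|\leq q$. The population projection $P_Wh$ is the element of $B_K^m$ satisfying
\[
\int u'W(h-P_Wh)\,d\mu=0\quad\text{for all }u\in B_K^m .
\]
It does not change when $W$ is multiplied by a positive constant. We write $P$ for the $L^2(\mu)$ projection onto $B_K$.

\begin{assumption}\label{a-x}
(i) $\{(X_i,Z_i)\}$ is strictly stationary and exponentially $\beta$-mixing, (ii) $Z_i$ is bounded, (iii) a positive multiple of the design belongs to $\W_m(q)$.
\end{assumption}

\begin{assumption}\label{a-e}
Let $\mathcal F_{i-1}=\sigma(X_i,Z_i,\epsilon_{i-1},X_{i-1},Z_{i-1},\ldots)$. (i) $\{\epsilon_i\}$ is strictly stationary with $E[\epsilon_i|\mathcal F_{i-1}]=0$, (ii) $E[\epsilon_i^2|\mathcal F_{i-1}]$ is uniformly bounded, (iii) $E[|\epsilon_i|^{2+4a}]<\infty$.
\end{assumption}

\begin{assumption}\label{a-h}
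$h_0\in\Hp$.
\end{assumption}

For lower bounds we use the \emph{Gaussian model} with design $W\in\W_m(q)$. The data are i.i.d., and $\epsilon_i\sim N(0,1)$ is independent of the regressors. The density of $X_i$ is proportional to $W_{11}$, and $Z_i=C(X_i)\xi_i/\sqrt{W_{11}(X_i)}$. Here $C$ is the lower triangular Cholesky factor of $W$, and $\xi_i$ consists of a one followed by $m-1$ random signs, independent of each other and of $X_i$. The first coordinate of $Z_i$ is then $1$, the design is proportional to $W$, and Assumptions \ref{a-x} and \ref{a-e} hold.

\subsection{Rates for trigonometric and power series}

The stochastic part of the error has its usual size. The next lemma adapts Lemma 2.3 of Chen and Christensen (2015).

\begin{lemma}\label{l-var}
Let Assumptions \ref{a-x}--\ref{a-h} hold, $K\to\infty$, and $K^{2a+1}\lesssim n^{1-c}$ for some $c>0$. Then
\[
\|\widehat h_K-P_Wh_0\|_\D=O_p\big(\sqrt{K(\log n)/n}+K^{-p/d}\big).
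\]
\end{lemma}

Set $q_m=q$ for $m\geq2$ and, with $\kappa=(1+q)/(1-q)$,
\begin{equation}\label{q1}
q_1=\max_{0\leq t\leq\pi}\frac{(\kappa-1)\sin t}{\pi+(\kappa-1)t}.
\end{equation}
Taking $t=\pi/2$ shows that $q_1\geq2q/\pi$. Also $q_1<1$, and $q_1\to1$ as $q\to1$. Let $R(s)=s/(2s+d)$, so that Stone's rate is $n^{-R(p)}$ up to a logarithm.

\begin{theorem}\label{t-rate}
Fix $d,m\geq1$, $q\in(0,1)$, $p>d(a+\theta_d(q))$ and $\eta>0$. For either sieve (T) or (P):
\begin{itemize}
\item[(1)] Let $s=p-d\theta_d(q)$ and $K\asymp n^{d/(2s+d)}$. Under Assumptions \ref{a-x}--\ref{a-h},
\[
\|\widehat h_K-h_0\|_\D=O_p\big(n^{-R(s)+\eta}\big).
\]
In the Gaussian model this holds uniformly over $W\in\W_m(q)$ and $h_0\in\Hp$.
\item[(2)] Let $s=p-d\theta_d(q_m)$. For every nonrandom sequence $K_n$ there are $W_n\in\W_m(q)$ and $h_{0,n}\in\Hp$ such that, in the Gaussian model,
\[
\|\widehat h_{K_n}-h_{0,n}\|_\D\geq n^{-R(s)-\eta}\quad\text{wpa1}.
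\]
\item[(3)] Let $s=p-\frac{d^2}{d+1}\theta_d(q_m)$. There are $W\in\W_m(q)$ and $h_0\in\Hp$, not depending on $n$, such that, in the Gaussian model,
\[
\inf_K\|\widehat h_K-h_0\|_\D\geq n^{-R(s)-\eta}\quad\text{wpa1}.
\]
\end{itemize}
\end{theorem}

For $m\geq2$, parts (1) and (2) determine the worst-case exponent. Part (3) covers every data-driven choice of $K$, and shows that the loss is polynomial for every $\kappa>1$, $d\geq1$ and $m\geq1$. The lower bound on $p$ is needed only to control sampling error. The bias results of Section \ref{s-exp} hold for all $p>0$.

\textbf{Discussion of closely related results.} Bounding the Lebesgue constant by the length of the basis vector, as in Newey (1997), gives a bias of $K^{1/2-p/d}$ on $\D$. Since $\theta_d(q)<1/2$, this can always be improved by a power of $K$. However,
\[
\theta_d(q)=\frac12-\frac1\pi\sqrt{\frac{2\log(1/q)}{d}}\,(1+o(1))\quad\text{as }d\to\infty ,
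\]
and the same formula holds with $q_1$ in place of $q$. So even in ordinary regression with a nearly uniform density, the possible improvement in the exponent has exact order $d^{-1/2}$.

The rates of de Jong (2002) and Belloni, Chernozhukov, Chetverikov and Kato (2015) take the projection error or the Lebesgue constant as an input. Maran and Szepesv\'ari (2026) also express the uniform error of LS through this constant. Under the uniform design it has order $(\log K)^d$ for trigonometric series. Theorem \ref{t-bias} shows that this bound does not carry over to densities bounded above and below, in contrast to the bounds of Huang (2003) for splines and of Chen and Christensen (2015) for wavelets. Peng (2026) shows that Legendre sieves with a ridge penalty are suboptimal in sup norm over the whole cube, and that a Sobolev penalty restores optimality.

\section{Sup-norm stability of $L^2$ projection onto an arbitrary sieve}\label{s-gen}

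In this section $\X$ is any compact metric space, $\mu$ is a Borel probability measure, and $\D\subseteq\X$. The sieve $B_K$ is any space of continuous functions that contains the constants and has a $\mu$-orthonormal basis of $K$ elements. Define
\[
\Lambda_m(x,q)=\sup_{W\in\W_m(q)}\ \sup_{\|h\|_\infty\leq1}|P_Wh(x)|,\qquad \Lambda_*(x,q)=\sup_m\Lambda_m(x,q).
\]
For a Borel probability measure $\omega$, let $\zeta_\omega(x)$ be the least constant such that $|u(x)|\leq\zeta_\omega(x)\|u\|_{L^2(\omega)}$ on $B_K$. Its square is the leverage of $x$ under $\omega$, and $\zeta_K=\sup_\X\zeta_\mu$. Call $\omega$ \emph{$q$-admissible} if
\[
q\|Pf\|_{L^2(\omega)}\leq\|f\|_{L^2(\omega)}\quad\text{for all bounded Borel }f.
\]
Here $P$ is still the $L^2(\mu)$ projection, so $\mu$ itself is always admissible. Put
\[
\Gamma(x,q)=\inf\{\zeta_\omega(x):\omega\text{ is $q$-admissible}\}.
\]
This is a convex problem in $\omega$ that involves only the reference projection. When $x$ is omitted from $\Lambda_m$, $\Lambda_*$ or $\Gamma$, the supremum over $x\in\D$ is understood.

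\begin{theorem}\label{t-dual}
For every sieve, every $x$, and $0<q<q'<1$,
\[
(1-q)\big(\Gamma(x,q)-1\big)\ \leq\ \Lambda_*(x,q)\ \leq\ \frac{2}{q'-q}\,\Gamma(x,q').
\]
\end{theorem}

For sieves with the usual approximation properties, the same quantity governs the bias. Let $\X=\D=[-1,1]^d$ with $\mu$ uniform. Call a sequence of sieves \emph{regular} if there are linear maps $J_K$ into $B_K$ with $\|h-J_Kh\|_\infty\lesssim K^{-p/d}$ on $\Hp$, and every $u\in B_K$ is weakly differentiable with $\|\nabla u\|_{L^1}\lesssim K^{1/d}\|u\|_{L^1}$.

\begin{corollary}\label{c-iff}
For any sequence of sieves, (i) and (ii) are equivalent. For regular sieves, both are equivalent to (iii).
\begin{itemize}
\item[(i)] $\sup_K\Gamma(q)<\infty$ for every $q<1$.
\item[(ii)] $\sup_K\Lambda_*(q)<\infty$ for every $q<1$.
\item[(iii)] For every $q<1$, $\|h-P_Wh\|_\infty\lesssim K^{-p/d}$ uniformly over $m$, $W\in\W_m(q)$ and $h\in\Hp$.
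\end{itemize}
\end{corollary}

Admissibility can be checked through a commutator. A nonzero bounded idempotent $T$ on a Hilbert space has the block form $\left(\begin{smallmatrix}I&A\\0&0\end{smallmatrix}\right)$, so $\|T\|^2=1+\|T-T^*\|^2$. If $d\omega\propto\phi^2d\mu$ with $\phi$ and $1/\phi$ bounded, it follows that
\begin{equation}\label{comm}
\|P\|_{L^2(\omega)}^2=1+\|\phi P\phi^{-1}-\phi^{-1}P\phi\|_{L^2(\mu)}^2 .
\end{equation}

\begin{remark}
For compactly supported orthonormal wavelets, the kernel of $P$ is $O(K)$ and vanishes at distances above $CK^{-1/d}$. Take $\phi(y)=\exp(-\varepsilon K^{1/d}|y-x|)$. By Schur's test the commutator in (\ref{comm}) has norm $O(\varepsilon)$, while $\zeta_\omega(x)\lesssim\varepsilon^{-d/2}$. Hence (i) holds. This recovers Theorem 5.1 of Chen and Christensen (2015), uniformly in $m$.
\end{remark}

Let $\Lambda_*^{(d)}$ refer to the tensor product $B_K^{\otimes d}$, with measure $\mu^{\otimes d}$ and set $\D^d$.

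\begin{theorem}\label{t-tensor}
For $0<q<q'<1$ there are $c,C>0$, depending only on $d,q,q'$, such that for every sieve
\[
c\left(\frac{\Lambda_*(q^{1/d})}{\log(2\zeta_K)}\right)^{d}\ \leq\ \Lambda_*^{(d)}(q)\ \leq\ C\,\Lambda_*\big((q')^{1/d}\big)^d .
\]
\end{theorem}

\section{The bias of trigonometric and power series}\label{s-exp}

\begin{theorem}\label{t-bias}
Fix $d,m\geq1$, $q\in(0,1)$ and $p,\eta>0$. For either sieve (T) or (P):
\begin{itemize}
\item[(1)] $\Lambda_*(q)\lesssim K^{\theta_d(q)+\eta}$, and
\[
K^{\theta_d(q_m)-p/d-\eta}\ \lesssim\ \sup_{W\in\W_m(q)}\ \sup_{h\in\Hp}\|h-P_Wh\|_\D\ \lesssim\ K^{\theta_d(q)-p/d+\eta}.
\]
\item[(2)] There are $W\in\W_m(q)$ and $h\in\Hp$ such that, for all $K$,
\[
\|h-P_Wh\|_\D\gtrsim K^{\frac{d}{d+1}\theta_d(q_m)-p/d-\eta}.
\]
\end{itemize}
\end{theorem}

In particular $\Lambda_m(q)=K^{\theta_d(q)+o(1)}$ for each $m\geq2$. The upper bound comes from an explicit admissible measure in one variable.

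\begin{lemma}\label{l-weight}
Let $d=1$, $\theta\in(0,1/2)$ and $\varepsilon\in(0,1)$. For each $x\in\D$ there is a probability measure $\omega$, equivalent to $\mu$, such that uniformly in $x$, as $N\to\infty$,
\[
\|P\|_{L^2(\omega)}\leq\frac1{\sin\pi\theta}+o(1),\qquad \zeta_\omega(x)\lesssim N^{\theta+\varepsilon}.
\]
\end{lemma}

The lower bounds come from an explicit design on the torus $(\R/2\pi\mathbb Z)^d$. Put $g_\ell(t)=2\cos(\ell\one't)$ if $m=1$, and $g_\ell(t)=(\cos(\ell\one't),\sin(\ell\one't),0,\ldots,0)'$ if $m\geq2$.

\begin{lemma}\label{l-design}
For all large $\ell$ there is a design $W_\ell\in\W_m(q)$ on the torus with the following property. The residual $r_\ell$ from projecting $g_\ell$, under $W_\ell$, onto trigonometric polynomials of degree less than $\ell$ in each variable satisfies
\[
|r_\ell(0)|\gtrsim\big(\ell^{\theta_d(q_m)}/\log\ell\big)^d .
\]
\end{lemma}

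The design is chosen so that all terms in the Neumann series for the normal equations have nonnegative Fourier coefficients. There is then no cancellation, and a single tensor power of a Hilbert-type matrix gives the bound.

\section{Proofs}\label{s-proof}

\subsection{Proofs for Section \ref{s-rate}}

Let $\psi_i$ be the vector $b^K(X_i)\otimes Z_i$, orthonormalized by Gram--Schmidt in order of increasing $N$, so that $E[\psi_i\psi_i']=I$. Let $\widehat G=n^{-1}\sum_i\psi_i\psi_i'$ and $e_i=Z_i'(h_0-P_Wh_0)(X_i)$. When $\widehat G$ is invertible,
\begin{equation}\label{lin}
\widehat h_K(x)-P_Wh_0(x)=A(x)\widehat G^{-1}\frac1n\sum_{i=1}^n\psi_i(\epsilon_i+e_i).
\end{equation}
Here $A(x)$ is a nonrandom matrix with $\|A(x)\|\lesssim\sqrt K$ on $\D$, and its Lipschitz constant is polynomial in $K$. Moreover
\[
|\psi_i|\lesssim K^a,\qquad E[\psi_ie_i]=0,\qquad E[e_i^2]\lesssim K^{-2p/d},\qquad |e_i|\lesssim K^{a-p/d}.
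\]
Lemma 2.2 of Chen and Christensen (2015), applied to the regressor $(X_i,Z_i)$ with blocks of length of order $\log n$, gives
\begin{equation}\label{gram}
\|\widehat G-I\|=O_p\big(K^a(\log n)/\sqrt n\big)
\end{equation}
whenever the right side tends to zero. In the Gaussian model (\ref{gram}) is uniform in $W$, by the matrix Bernstein inequality (Tropp, 2012).

\begin{proof}[Proof of Lemma \ref{l-var}]
By Cauchy--Schwarz and the covariance inequality for $\beta$-mixing,
\[
|E[e_0e_j\psi_0'\psi_j]|\lesssim K^{2a-2p/d}\min\{1,K^{2a}\beta(j)\}.
\]
So $|n^{-1}\sum_i\psi_ie_i|=O_p(K^{a-p/d}\sqrt{(\log n)/n})$, which contributes $o_p(K^{-p/d})$ to (\ref{lin}). Next, $|n^{-1}\sum_i\psi_i\epsilon_i|=O_p(\sqrt{K/n})$, and $\|\widehat G-I\|=o_p(K^{-1/2})$ by (\ref{gram}). Replacing $\widehat G^{-1}$ by $I$ in the noise term therefore costs $o_p(\sqrt{K/n})$.

Let $M=n^{1/(2+4a)}$. Then $\max_i|\epsilon_i|\leq M$ wpa1. Put $c_i=E[\epsilon_i1\{|\epsilon_i|\leq M\}|\mathcal F_{i-1}]$. We have $|c_i|\lesssim M^{-1}$ and $E|c_i|\lesssim M^{-1-4a}$, so $E[c_i^2]\lesssim1/n$. Hence
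\[
\Big|n^{-1}\sum_i\psi_ic_i\Big|\leq\|\widehat G\|^{1/2}\Big(n^{-1}\sum_ic_i^2\Big)^{1/2}=O_p(n^{-1/2}).
\]
For $x\in\D$, each coordinate of $n^{-1}\sum_iA(x)\psi_i(\epsilon_i1\{|\epsilon_i|\leq M\}-c_i)$ is a martingale. Its increments are $O(K^{a+1/2}M/n)$, and its predictable variation is $O(K/n)$ when $\|\widehat G\|\leq2$. The condition on $K$ gives $K^aM\lesssim\sqrt{n/\log n}$. By Freedman's (1975) inequality, the probability that $\|\widehat G\|\leq2$ and this martingale exceeds $C\sqrt{K(\log n)/n}$ in modulus is below any given power of $1/n$ once $C$ is large. A union bound over a net of $\D$ of polynomial size finishes the proof. In the Gaussian model all these estimates are uniform in $W$ and $h_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-rate}]
In part (1) we have $s>ad$, so Lemma \ref{l-var} applies. Combine it with Theorem \ref{t-bias}(1).

For parts (2) and (3), take $\sigma\in(s,p)$ close to the stated $s$, and assume that $\eta$ is small. Theorem \ref{t-bias}(1) implies $\theta_d(q_m)\leq\theta_d(q)$, so $\sigma>ad$. Choose a sieve dimension $K_*\asymp n^{d/(2\sigma+d)-\eta}$, and mark quantities computed at $K_*$ by a star. We prove two estimates, both uniform in $W$ and $h_0$.

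\emph{Small $K$.} Let $x_K$ maximize $|h_0-P_Wh_0|$ over $\D$. For $K\leq K_*$ we can write $e_i=e_{*i}+\psi_{*i}'\Delta_K$, where the first $mK$ coordinates of $\Delta_K$ vanish and $|\Delta_K|\lesssim K^{-p/d}$. Thus $n^{-1}\sum_i\psi_ie_i$ consists of the first $mK$ coordinates of
\[
n^{-1}\sum_i\psi_{*i}e_{*i}+(\widehat G_*-I)\Delta_K .
\]
Its norm is $o_p(K_*^{-1/2})K^{-p/d}$, uniformly in $K\leq K_*$. Each $\widehat G$ is a principal submatrix of $\widehat G_*$. So on the event $\|\widehat G_*-I\|\leq1/2$, the noise term of (\ref{lin}) at $x_K$ is conditionally Gaussian with variance $O(K/n)$. By a union bound, uniformly in $K\leq K_*$,
\begin{equation}\label{small}
|\widehat h_K(x_K)-P_Wh_0(x_K)|\leq O_p(1)\sqrt{K(\log n)/n}+o_p(1)K^{-p/d}=o_p(1)K^{-\sigma/d}.
\end{equation}

\emph{Large $K$.} Let $H_K$ be the $n\times n$ hat matrix and let $S$ be diagonal with entries $1\{X_i\in\D\}$. The projections $H_K$ are nested, so at most $n+1$ of them are distinct. Since $|\psi_{*i}|^2\gtrsim K_*$ when $X_i\in\D$, wpa1 we have
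\[
\tau_K:=\operatorname{tr}(SH_K)\geq\operatorname{tr}(SH_{K_*})\gtrsim K_*\quad\text{for all }K\geq K_*.
\]
Given the regressors, the vector of fitted errors $1\{X_i\in\D\}Z_i'(\widehat h_K-h_0)(X_i)$ is Gaussian with covariance $SH_KS\leq I$. By Anderson's inequality and the chi-square bound of Laurent and Massart (2000, Lemma 1), its squared norm is below $\tau_K/2$ with probability at most $\exp(-\tau_K/16)$. A union bound gives
\begin{equation}\label{large}
\inf_{K\geq K_*}\|\widehat h_K-h_0\|_\D\gtrsim\sqrt{K_*/n}\asymp n^{-R(\sigma)-\eta/2}\quad\text{wpa1}.
\end{equation}

For part (2), take $(W_n,h_{0,n})$ from the lower bound in Theorem \ref{t-bias}(1) at $K=K_n$. For part (3), take $(W,h_0)$ from Theorem \ref{t-bias}(2). In both cases the bias is at least $cK^{-\sigma/d}$. For $K\leq K_*$, (\ref{small}) shows that the error is wpa1 at least $cK^{-\sigma/d}/2\gtrsim n^{-R(\sigma)}$. For larger $K$, use (\ref{large}). Choosing $\sigma$ with $R(\sigma)<R(s)+\eta/2$ completes the proof.
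\end{proof}

\subsection{Proofs for Section \ref{s-gen}}

We first show how to turn a pointwise inequality into a design.

\begin{lemma}\label{l-ref}
If $f:\X\to\R^m$ is bounded and Borel, and $|f|\leq q|Pf|+1$ everywhere, then $(1-q)|Pf(x)|\leq\Lambda_m(x,q)$.
\end{lemma}

\begin{proof}
Let $U=Pf$. Write $f=f_1+e$, where $f_1=f\min\{1,q|U|/|f|\}$, so that $|f_1|\leq q|U|$ and $|e|\leq1$. Where $f_1\neq0$, let $M$ be $|f_1|/|U|$ times the reflection that exchanges $U/|U|$ and $f_1/|f_1|$, using the identity if they coincide. Elsewhere let $M=0$. Then $W=I-M\in\W_m(q)$ and $MU=f_1$. Hence $P(WU-e)=U-Pf=0$, which says that $U=P_W(W^{-1}e)$. Finally, $|W^{-1}e|\leq1/(1-q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-dual}]
Let $W=I-M\in\W_m(q)$ and $\|h\|_\infty\leq1$. The normal equations for $U=P_Wh$ read
\begin{equation}\label{fix}
U=P(MU+Wh).
\end{equation}
Let $\omega$ be $q'$-admissible. Summing the admissibility inequality over coordinates gives $q'\|U\|_{L^2(\omega)}\leq q\|U\|_{L^2(\omega)}+2$. Since $|U(x)|\leq\zeta_\omega(x)\|U\|_{L^2(\omega)}$, the upper bound follows.

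For the lower bound let $A=\Lambda_*(x,q)/(1-q)$, which is finite by the upper bound. Consider all functions on $\X$ of the form
\begin{equation}\label{cone}
y\mapsto|u(y)|^2+|f(y)|^2-q^2|Pf(y)|^2-\frac{|u(x)|^2}{1+A^2},
\end{equation}
where $u$ is a finite vector of elements of $B_K$ and $f$ is a finite vector of continuous functions. They form a convex cone, because vectors can be concatenated.

No member of this cone is strictly negative everywhere. Suppose that one is. If $u(x)=0$, then $|f|<q|Pf|$ everywhere, which is impossible because $P$ is a contraction on $L^2(\mu)$. Otherwise rescale so that $|u(x)|^2=1+A^2$. Then $|u|^2+|f|^2<1+q^2|Pf|^2$ everywhere. Lemma \ref{l-ref} gives $|Pf(x)|\leq A$, and evaluating at $y=x$ gives the contradiction $1+A^2<1+q^2A^2$.

The strictly negative functions form an open convex cone in $C(\X)$. By the Hahn--Banach and Riesz representation theorems, there is a probability measure $\omega$ under which every function (\ref{cone}) has nonnegative integral. Taking $u=0$ gives the admissibility inequality for continuous $f$. It extends to bounded Borel $f$ by approximation in $L^2(\mu+\omega)$. Taking $f=0$ gives $\zeta_\omega(x)^2\leq1+A^2$. Hence $\Gamma(x,q)\leq1+A$.
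\end{proof}

\begin{proof}[Proof of Corollary \ref{c-iff}]
Theorem \ref{t-dual} shows that (i) and (ii) are equivalent. Both regularity bounds extend to vector-valued functions with constants independent of $m$. For the first, test against unit vectors. For the second, average over a standard Gaussian vector. So (ii) implies (iii), because $h-P_Wh=(I-P_W)(h-J_Kh)$.

Assume (iii). Fix $W$, $x$ and a unit vector $e$. Let $u\in B_K^m$ satisfy $e'P_Wh(x)=\int u'Wh\,d\mu$ for all $h$. It suffices to bound $\|u\|_{L^1}$. Take a smooth partition of unity $\{\chi_Q\}$ subordinate to cubes $Q$ of side $\varepsilon K^{-1/d}$ with bounded overlap. Let $u_Q$ be the mean of $u$ on $Q\cap\X$, and put $h=\sum_Q\chi_Qu_Q/|u_Q|$, with $0/0=0$. By Poincar\'e's inequality and regularity,
\[
\int\big||u|h-u\big|\,d\mu\leq2\sum_Q\int_Q|u-u_Q|\,d\mu\lesssim\varepsilon\|u\|_{L^1}.
\]
For a small fixed $\varepsilon$ it follows that $e'P_Wh(x)\geq\frac12(1-q)\|u\|_{L^1}$. On the other hand, $|h|\leq1$ and $cK^{-p/d}h\in\Hp$, so (iii) gives $|P_Wh(x)|\lesssim1$.
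\end{proof}

\begin{proof}[Proof of Theorem \ref{t-tensor}]
By Fubini's theorem, a product of $d$ measures that are $(q')^{1/d}$-admissible is $q'$-admissible. Leverage is multiplicative under products. The upper bound follows by using both halves of Theorem \ref{t-dual}, together with $\Lambda_*\geq1$.

For the lower bound let $\Lambda=\Lambda_*(q^{1/d})$. Choose $m$, $x\in\D$, $W=I-M\in\W_m(q^{1/d})$ and $\|h\|_\infty\leq1$ with $|P_Wh(x)|\geq\Lambda/2$. By (\ref{fix}), $P_Wh=\sum_{j\geq0}U_j$, where $U_j=(PM)^jP(Wh)$ and $|U_j|\leq2\zeta_Kq^{j/d}$. So $|U_k(x)|\gtrsim\Lambda/\log(2\zeta_K)$ for some $k$.

For complex $\lambda$ with $|\lambda|=1$, put $V_\lambda(y)=\sum_j\lambda^jU_j(y_1)\otimes\cdots\otimes U_j(y_d)$. Then $V_\lambda=P^{\otimes d}f$ for $f=\lambda M^{\otimes d}V_\lambda+(Wh)^{\otimes d}$, and $|f|\leq q|V_\lambda|+2^d$. By Cauchy's estimate, some $\lambda$ satisfies $|V_\lambda(x,\ldots,x)|\geq|U_k(x)|^d$. Apply Lemma \ref{l-ref} to $2^{-d}f$, regarded as a function with $2m^d$ real coordinates.
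\end{proof}

\subsection{Proofs for Section \ref{s-exp}}

We use angular coordinates. In case (T), $x_l=t_l/\pi$. In case (P), $x_l=\cos t_l$ with $t_l\in[0,\pi]$. Elements of $B_K$ become trigonometric polynomials of degree at most $N$ in each variable; in case (P) they are exactly those even in each variable. The density $\rho(t)$ of $\mu$ is constant in case (T) and proportional to $\prod_l\sin t_l$ in case (P). In both cases $\D$ contains the image of $[\pi/3,2\pi/3]^d$.

\begin{proof}[Proof of Lemma \ref{l-weight}]
Let $t_0$ be the angle of $x$, and put $\alpha=1-2\theta$ and $r=1-N^{\varepsilon-1}$. Define
\[
G(z)=\left(\frac1{1-re^{-it_0}z}+\frac1{1-re^{it_0}z}\right)^{\alpha},\qquad \phi(t)=|G(e^{it})|^{1/2},\qquad d\omega\propto\phi^2d\mu .
\]
Each fraction has real part above $1/2$ for $|z|<1/r$. Hence $|\arg G|\leq\pi\alpha/2$ and $1\leq\phi\lesssim N^{\alpha/2}$. The function $\phi$ is even, and $\int\phi^2d\mu\asymp1$ because $\alpha<1$. Also $\phi^2\gtrsim N^{(1-\varepsilon)\alpha}$ when $|t-t_0|\leq N^{\varepsilon-1}$.

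\emph{Leverage.} For $u\in B_K$, let $v=u$ in case (T) and $v=u\sin t$ in case (P). This trigonometric polynomial is reproduced by a smooth frequency cutoff, whose kernel $k_N$ is $O(N(1+N|t|)^{-A})$ on $[-\pi,\pi]$ for every $A$. By Cauchy--Schwarz,
\[
v(t_0)^2\leq\int v^2\phi^2dt\int k_N(t_0-t)^2\phi(t)^{-2}dt\lesssim N^{1-(1-\varepsilon)\alpha}\|u\|^2_{L^2(\omega)} .
\]
In case (P), $\sin t_0$ is bounded below. Thus $\zeta_\omega(x)\lesssim N^{\theta+\varepsilon}$ in both cases.

\emph{A half-line of frequencies.} Let $\Pi$ be the projection onto nonnegative frequencies on the circle, and let $u=\Pi f$. The product $Gu$ also has only nonnegative frequencies. This gives the Helson--Szeg\H{o} estimate
\[
\sin(\pi\theta)\int|u|^2\phi^2\leq\operatorname{Re}\int u\,\overline{Gu}=\operatorname{Re}\int f\,\overline{Gu}\leq\|\phi f\|_{L^2}\|\phi u\|_{L^2}.
\]
For commuting operators $A,B$, write $S(A,B;\Pi)=A\Pi B-B\Pi A$. The identity behind (\ref{comm}) shows that $\|S(\phi,\phi^{-1};\Pi)\|\leq\cot\pi\theta$. The expression $S$ is linear in its last argument and vanishes at the identity. After a shift of frequencies, the same bound therefore holds for the projection $\Pi_j$ onto indices at most $j$. By (\ref{comm}), it remains to prove
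\begin{equation}\label{goal}
\|S(\phi,\phi^{-1};P)\|\leq\cot\pi\theta+o(1).
\end{equation}
The functions $\phi^{\pm1}$ extend as $(G(z)G(1/z))^{\pm1/4}$ to the annulus $r^{1/2}<|z|<r^{-1/2}$, where they are $O(N)$. So they are uniformly within $O(N^{-\infty})$ of polynomials in $\cos t$ of degree at most $N/8$. For such polynomials $A$ and $B$, the matrix
\[
S(A,B;\Pi_j)=[A,\Pi_j]B-[B,\Pi_j]A
\]
is supported on indices within $N/4+1$ of $j$.

\emph{Case (T).} Here $P=\Pi_N-\Pi_{-N-1}$. After the polynomial approximation, the two resulting matrices act on disjoint sets of indices. This proves (\ref{goal}).

\emph{Case (P).} Write $\phi(t)=\Phi(\cos t)$. In the Legendre basis, $P$ keeps the indices at most $N$. Multiplication by $x$ is the tridiagonal matrix $J$ with zero diagonal and off-diagonal entries $j/\sqrt{4j^2-1}=1/2+O(j^{-2})$. In the Fourier basis, multiplication by $\cos t$ is the tridiagonal matrix $J_0$ with zero diagonal and off-diagonal entries $1/2$.

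Let $\widetilde J$ and $\widetilde J_0$ be their compressions to the indices in $[N/2,3N/2]$. Both have spectrum in $[-1,1]$, and they differ by $O(N^{-3/2})$ in Frobenius norm. For polynomials $A,B$ of degree at most $N/8$, the matrix $S(A(J),B(J);\Pi_N)$ depends only on entries of $J$ within $N/4+1$ of $N$. It is therefore unchanged by compression, and the same holds for $J_0$. Up to $O(N^{-\infty})$, we need only compare
\[
S\big(\Phi(\widetilde J),\Phi(\widetilde J)^{-1};\Pi_N\big)\quad\text{with}\quad S\big(\Phi(\widetilde J_0),\Phi(\widetilde J_0)^{-1};\Pi_N\big).
\]
We have $|(\log\phi)'|\lesssim N$ everywhere. Near $0$ and $\pi$, which are bounded away from $\pm t_0$, the function $\log\phi$ is symmetric and has a uniformly bounded second derivative. Hence $\log\Phi$ has Lipschitz constant $O(N)$ on $[-1,1]$. It follows that $\operatorname{Lip}(\Phi)\lesssim N^{1+\alpha/2}$ and $\operatorname{Lip}(1/\Phi)\lesssim N$. For symmetric matrices, taking entries between the two eigenbases shows that
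\[
\|\Psi(\widetilde J)-\Psi(\widetilde J_0)\|_F\leq\operatorname{Lip}(\Psi)\|\widetilde J-\widetilde J_0\|_F .
\]
Since $1\leq\Phi\lesssim N^{\alpha/2}$, the two matrices being compared differ by $O(N^{(\alpha-1)/2})=o(1)$. This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-design}]
For odd $j>0$ let $\beta_j=\frac2\pi(\frac1j-\frac1\ell)_+$ and $\beta_{-j}=-\beta_j$. For even $j$ let $\beta_j=0$. The function $\beta(s)=\sum_j\beta_je^{-ijs}$ is a Fej\'er mean of $-i\operatorname{sign}(\sin s)$, so $|\beta|<1$. Put
\[
F(t)=\prod_{l=1}^de^{2i\ell t_l}\beta(t_l).
\]
Its Fourier coefficients are $\widehat F(2\ell\one-j)=\prod_l\beta_{j_l}$. Thus $\widehat F(\nu)\geq0$ whenever all $\nu_l\leq2\ell$. Also, every frequency of $F$ exceeds $\ell$ in each coordinate. Write $r=r_\ell$.

\emph{The design for $m\geq2$.} It suffices to treat $m=2$ and append an identity block. Identify $\R^2$ with $\mathbb C$ and set $W_\ell u=u-qF\bar u$. The map $u\mapsto F\bar u$ is symmetric with eigenvalues $\pm|F|$, so $W_\ell\in\W_2(q)$. We have $\widehat r(\ell\one)=1$. The other nonzero coefficients lie in the box $\max_l|\nu_l|<\ell$, where the normal equations read
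\[
\widehat r(\nu)=q\sum_{\nu'}\widehat F(\nu+\nu')\,\overline{\widehat r(\nu')}.
\]
The Neumann series converges in $L^2$, and all its terms are nonnegative. Hence $\widehat r\geq0$.

\emph{The design for $m=1$.} Let $t_*$ attain the maximum in (\ref{q1}). Let $\Omega$ be the bounded harmonic function on the unit disk with boundary value $\kappa$ on the arc of half-length $t_*$ centered at $-1$, and $1$ elsewhere. Then $1\leq\Omega\leq\kappa$ and
\[
\Omega(z)=\Omega(0)\Big(1-2q_1\operatorname{Re}z+\sum_{k\geq2}c_k\operatorname{Re}z^k\Big).
\]
Set $W_\ell=(1-q)\Omega(F)\in\W_1(q)$. For $k\geq2$ the frequencies of $F^k$ exceed $2\ell$, so these terms do not enter the normal equations. We have $\widehat r(\pm\ell\one)=1$ and, in the box,
\[
\widehat r(\nu)=q_1\sum_{\nu'}\big(\widehat F(\nu-\nu')+\widehat F(\nu'-\nu)\big)\widehat r(\nu').
\]
Restricted to the box, the matrix on the right is symmetric and entrywise nonnegative. Its largest eigenvalue is below $1$, because the Gram matrix is positive definite. By the Perron--Frobenius theorem its spectral radius is below $1$. The Neumann series again gives $\widehat r\geq0$. Since $r$ is real, $\widehat r$ is also even.

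\emph{Reduction to one dimension.} Let $H=(\beta_{i+j})_{1\leq i,j\leq\ell}$, $b=(\beta_j)_{1\leq j\leq\ell}$, and $c(j)=\widehat r(\ell\one-j)$ for $j\in\{1,\ldots,\ell\}^d$. In both cases, dropping nonnegative terms gives $c\geq q_m(b^{\otimes d}+H^{\otimes d}c)$ entrywise. Put $\theta=\theta_d(q_m)$ and $\lambda=q_m^{1/d}=\sin\pi\theta$. Iterating and summing the coefficients,
\begin{equation}\label{power}
r(0)\geq q_m\big(\lambda^k\one'H^kb\big)^d\quad\text{for every }k\geq0 .
\end{equation}

\emph{The Hilbert matrix.} For $0<\gamma<1$, the function $y\mapsto y^{-\gamma}/(\pi(y+j))$ is decreasing and convex, with integral $j^{-\gamma}/\sin\pi\gamma$ over $(0,\infty)$. Twice its sum over the integers $i\geq1$ with $i+j$ odd lies between its integrals over $(2,\infty)$ and $(0,\infty)$. For odd $k>0$, $\beta_k$ falls short of $2/(\pi k)$ by $\frac2\pi\min\{1/k,1/\ell\}$. Therefore, for $1\leq j\leq\ell$,
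\[
\sum_iH_{ji}\,i^{-1/2}\leq j^{-1/2},\qquad \lambda\sum_iH_{ji}\,i^{-\theta}\geq j^{-\theta}-Cj^{-1}-C\ell^{-\theta}.
\]
The first inequality and Schur's test give $\|H\|\leq1$, so $(I-\lambda H)^{-1}$ exists and is entrywise nonnegative. Let $y_j=\ell^\theta(j^{-\theta}-Aj^{-1/2})$ with $A=C/(1-\lambda)$. The two inequalities give $(I-\lambda H)y\leq C\one$, and hence $(I-\lambda H)^{-1}\one\geq y/C$.

Since $\theta<1/2$, we have $y_{j_0}\gtrsim\ell^\theta$ for a sufficiently large fixed odd $j_0$. Also $\beta_{j_0}\gtrsim1$ for large $\ell$. Thus
\[
\sum_{k\geq0}\lambda^k\one'H^kb=b'(I-\lambda H)^{-1}\one\gtrsim\ell^\theta .
\]
The $k$th term is $O(\lambda^k\sqrt\ell)$, so some term is at least a constant times $\ell^\theta/\log\ell$. Insert it in (\ref{power}).
\end{proof}

The next lemma places a rescaled copy of this example in a small cube. It applies to both sieves, whatever the design is outside the cube. Let $Q\subset(\pi/3,2\pi/3)^d$ be a cube of side $\delta\leq1$. Let $\chi_Q$ be a rescaled copy of a fixed smooth bump, supported in $Q$ and equal to $1$ on the concentric cube of side $\delta/2$. For real $L>0$ put
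\[
g_Q(t)=\chi_Q(t)g_\ell(Lt),\qquad r_Q(t)=\chi_Q(t)r_\ell(Lt).
\]

\begin{lemma}\label{l-local}
Suppose that $(\ell-\frac34)L\leq N\leq(\ell-\frac14)L$ and $L\delta\gtrsim N^\varepsilon$ for a fixed $\varepsilon>0$. If $W\in\W_m(q)$ equals $W_\ell(Lt)$ on $Q$, then, uniformly in these choices,
\[
\|g_Q-P_Wg_Q-r_Q\|_\infty=O(N^{-\infty}).
\]
Moreover $\|r_Q\|_\D\geq|r_\ell(0)|$ for large $N$.
\end{lemma}

\begin{proof}
The Fourier transforms of $\chi_Q$ and $\rho\chi_Q$ on $\R^d$ are $O((\delta|\xi|)^{-A})$ for every $A$. The Fourier coefficients of $r_\ell$ and $W_\ell r_\ell$ are bounded, since $\|r_\ell\|_{L^2}\lesssim1$.

The function $(r_\ell-g_\ell)(Lt)$ has $O(\ell^d)$ frequencies, all of maximum norm at most $(\ell-1)L\leq N-L/4$. So the Fourier coefficients of $r_Q-g_Q$ outside $[-N,N]^d$ have absolute sum $O(N^{-\infty})$. In case (P) the same is true of its even extension in each variable. Hence $r_Q-g_Q$ is uniformly within $O(N^{-\infty})$ of $B_K^m$. The sup norm of $P_W$ is $O(K^a)$, so $(I-P_W)(r_Q-g_Q)=O(N^{-\infty})$.

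By the normal equations, the frequencies of $(W_\ell r_\ell)(Lt)$ lie in $L\mathbb Z^d$ and have maximum norm at least $\ell L\geq N+L/4$. Summing over this lattice, each Fourier coefficient of $\rho Wr_Q$ in $[-N,N]^d$ is $O((\delta L)^{-A})$ for every $A>d$. Thus $P_Wr_Q=O(N^{-\infty})$, which proves the first claim. For the second, the cube on which $\chi_Q=1$ contains a point of $(2\pi/L)\mathbb Z^d$ when $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-bias}]
\emph{Upper bounds.} Take $\theta\in(\theta_d(q),1/2)$ and $q'\in(q,\sin^d\pi\theta)$. For $x\in\D$, form the product of the measures from Lemma \ref{l-weight} at $x_1,\ldots,x_d$. For large $N$ it is $q'$-admissible, and $\zeta_\omega(x)\lesssim N^{d(\theta+\varepsilon)}$. Theorem \ref{t-dual} gives $\Lambda_*(q)\lesssim K^{\theta+\varepsilon}$. The bias is at most $1+\Lambda_*(q)$ times the uniform approximation error, which is $O(K^{-p/d})$.

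\emph{Lower bound in (1).} Fix $Q$, and take $\ell=\lfloor N^{1-\varepsilon}\rfloor$ and $L=N/(\ell-1/2)$. Let $W=W_\ell(Lt)$ on $Q$ and $W=I$ elsewhere. Derivatives of $g_Q$ of order $j$ are $O(N^j)$, and the change of variables is smooth on $Q$. So $h=cN^{-p}g_Q\in\Hp$. Lemmas \ref{l-design} and \ref{l-local} give
\[
\|h-P_Wh\|_\D\gtrsim K^{(1-\varepsilon)\theta_d(q_m)-p/d}(\log K)^{-d}
\]
for large $K$. For each of the remaining $K$, the supremum of the bias is positive.

\emph{Part (2).} Let $M$ range over the large powers of two, and put
\[
\delta=M^{-1/(d+1)},\qquad \ell=\lfloor M^{d/(d+1)-\varepsilon}\rfloor,\qquad J=\lceil2\log_2M\rceil .
\]
The range $[M,2M]$ is covered by $O(\ell)$ intervals $[(\ell-\frac34)L,(\ell-\frac14)L]$ with $L\asymp M/\ell$. Each such $L$ has $L\delta\gtrsim M^\varepsilon$. Assign $J$ cubes of side $\delta$ to each of them. The cubes belonging to $M$ have total volume $O(M^{-\varepsilon}\log M)$, so they fit in a slab of thickness $O(M^{-\varepsilon}\log M+\delta)$. These thicknesses are summable over powers of two. Starting from a large enough $M$, all the cubes can therefore be placed disjointly in one half of $(\pi/3,2\pi/3)^d$.

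Let $W$ equal the corresponding $W_\ell(Lt)$ on each cube, and $I$ elsewhere. With independent random signs $\xi_Q$, put
\[
h=c\sum_MM^{-p}\sum_{Q\text{ belonging to }M}\xi_Qg_Q .
\]
The summands have disjoint supports and uniformly bounded H\"older norms. So for a small $c>0$, we have $h\in\Hp$ for every choice of signs.

Fix a large $N\in[M,2M)$ and an $L$ whose interval contains $N$. Condition on all signs except the $J$ that belong to this $L$. By Lemma \ref{l-local}, the residuals $h-P_Wh$ for two distinct choices of these $J$ signs differ by $cM^{-p}(2\sum\pm r_Q+o(1))$. The sum is nonempty and its terms have disjoint supports. Hence at most one of the $2^J$ choices has
\[
\|h-P_Wh\|_\D<cM^{-p}|r_\ell(0)|/2 .
\]
This event thus has probability at most $2^{-J}\leq4N^{-2}$. By the Borel--Cantelli lemma, some choice of all the signs avoids it for all large $N$. For that choice, Lemma \ref{l-design} gives
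\[
\|h-P_Wh\|_\D\gtrsim K^{(\frac d{d+1}-\varepsilon)\theta_d(q_m)-p/d}(\log K)^{-d}
\]
for all large $K$. For the finitely many other $K$, the left side is positive, because $h$ vanishes on an open subset of $\D$ without vanishing identically, whereas $P_Wh$ is real analytic. Taking $\varepsilon$ small completes the proof.
\end{proof}

\end{document}
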